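# How Much Independence Is Needed to Learn Balanced Mixtures with Small Sample?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of $n$ individuals, half from each of two distributions on $\{0,1\}^K$, is to be split according to origin. Let $\gamma$ be the mean squared difference between the two frequency vectors. Zhou (2008) showed that, for independent bits, a maximum-weight balanced cut finds the partition, and that features can be traded for sample size. We determine how far this result extends when the bits are only $t$-wise independent. With $r=\lfloor t/2\rfloor$, as $\gamma\to0$ and $t\to\infty$, the sharp threshold for all algorithms is

$$K^*=\frac1\gamma\,\max_{y\ge1}\Big(1+y+\frac{2}{n\gamma}\Big)(\ln n-r\ln y),$$

and max-cut attains it. In particular, $(\ln n+1)$-wise independence is as good as full independence, and the coefficient of $\ln n$ cannot be reduced. For fixed $t\ge2$, the right conditions are $K\gamma\gg n^{1/r}$ and $Kn\gamma^2>2\ln n$. Max-cut succeeds under them if and only if $t\ge4$. On a 3-wise independent example it needs $K\gg1/\gamma^2$ whatever the sample size, so its trade-off disappears. A different polynomial-time algorithm restores the trade-off, with the optimal constant 2, from pairwise independence alone.

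## 1 Introduction

In population genetics one records $K$ markers for each of $n\ll K$ individuals, and wants to sort the individuals by population of origin. Each marker is only slightly informative. Zhou (2008) considered two populations of equal size, and weighted the complete graph on the sample by Hamming distances. She proved that the maximum-weight balanced cut, which we call *max-cut*, is the true partition with high probability when

$$K=\Omega(\ln n/\gamma)\qquad\text{and}\qquad Kn=\Omega(\ln n\,\log\log n/\gamma^2).$$

Her proof assumes that all bits of an individual are mutually independent. This is a condition on every subset of markers, whereas the usual screening for linkage examines pairs. We ask how far the number of features and the amount of independence can be reduced together.

**Statistical Model:** There are two distributions $D_+,D_-$ on $\{0,1\}^K$, with means $p_+,p_-$ satisfying

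$$\|p_+-p_-\|^2\ge K\gamma .$$

Each is *$t$-wise independent*: any $t$ or fewer coordinates are mutually independent. Zhou's model is the case $t\ge K$. An unknown vector $z\in\{\pm1\}^n$ has $N=n/2$ entries of each sign, and we observe independent points $X_i\sim D_{z_i}$.

The *success probability* of an algorithm is the probability that it returns the true partition, minimized over $z$ and all such $D_\pm$. Throughout, $n\to\infty$ and $\gamma\to0$ at arbitrary relative rates, $r=\lfloor t/2\rfloor$, and $\varepsilon\in(0,1)$ is fixed. Put

$$A(y)=1+y+\frac2{n\gamma},\qquad K^*=\frac1\gamma\max_{y\ge1}A(y)(\ln n-r\ln y).$$

**Theorem 1.** *Suppose $t\to\infty$.*

*(a) If $K\le(1-\varepsilon)K^*$, the success probability of every algorithm tends to 0.*

*(b) If $K\ge(1+\varepsilon)K^*$, the success probabilities of max-cut and of its semidefinite relaxation tend to 1.*

**Theorem 2.** *Let $t\ge2$ be fixed.*

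*(a) If $K\gamma=o(n^{1/r})$ or $Kn\gamma^2\le(2-\varepsilon)\ln n$, the success probability of every algorithm tends to 0. If $K\gamma=O(n^{1/r})$, it stays bounded away from 1.*

*(b) If $K\gamma/n^{1/r}\to\infty$ and $Kn\gamma^2\ge(2+\varepsilon)\ln n$, a polynomial-time algorithm that does not know $\gamma$ has success probability tending to 1. For $t\ge4$, so do max-cut and its relaxation.*

**Theorem 3.** *For $t\in\{2,3\}$, the success probability of max-cut tends to 1 if and only if $K\gamma/n\to\infty$ and $K\gamma^2\to\infty$.*

When $2r\ge\ln n$, the inequality $\ln y\ge2(y-1)/(y+1)$ shows that the maximum in $K^*$ is at $y=1$. The threshold is then

$$K^*=\frac{2\ln n}{\gamma}+\frac{2\ln n}{n\gamma^2},\tag{1}$$

so further independence does not help. If instead $t\le(1-\varepsilon)\ln n$ and $n\gamma\to\infty$, a value of $y$ slightly above 1 shows that $K^*$ exceeds (1) by at least a constant factor.

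For fixed $t$, a larger sample eventually makes the problem polynomially harder. With pairwise independence the required $K$ has order $n/\gamma+\ln n/(n\gamma^2)$. Its minimum over $n$ has order $\gamma^{-3/2}\sqrt{\ln(1/\gamma)}$, while max-cut needs order $\gamma^{-2}$ for every $n$. Yet when $n^2\gamma=o(\ln n)$, pairwise independence is as good as full independence, constant included.

### 1.1 Related Work

The max-cut approach comes from Zhou (2006) and Chaudhuri et al. (2007), and Blum et al. (2009) gave spectral algorithms. For sub-Gaussian mixtures, semidefinite programs remove Zhou's $\log\log n$ factor (Giraud and Verzelen, 2019; Zhou, 2024).

The closest earlier result is that of Ndaoud (2022). He found the sharp threshold for two Gaussians, which is (1) in our notation, and his upper bound also covers sub-Gaussian noise. Chen and Yang (2021) treat more components, and Xie and Huo (2026) the critical window. These results all need light tails. Our contribution is the dependence on $t$.

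A second line of work weakens the distributional assumptions. Achlioptas and McSherry (2005) allow general concentrated components, including ones with limited independence, when the sample is larger than the dimension. Dasgupta et al. (2007) analyze spectral clustering with dependent coordinates. Diakonikolas et al. (2023) obtain approximate recovery under bounded covariance, and Jana et al. (2024) treat heavy tails in bounded dimension. We know of no earlier exact recovery threshold for limited independence with $n\ll K$.

Orthogonal polynomials were applied to $t$-wise independence by Benjamini et al. (2012). Bun and Steinke (2015) and Derksen et al. (2024) showed that the usual moment tail bound is tight up to factors exponential in $t$. Such factors would change $K^*$ by a constant, so we give our own construction and tail bound. Other borrowed tools are credited where they are used.

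## 2 Preliminaries and Definitions

We recode bits as $\pm1$ and write

$$X_i=\mu+z_i\theta+\xi_i,\qquad \theta=p_+-p_-,\qquad s=\|\theta\|^2\in[K\gamma,K],$$

where $\mathbf E\xi_i=0$. Pairwise independence gives $\operatorname{Cov}(\xi_i)\preceq I$. Since $\|X_i\|^2=K$,

$$\|\xi_i\|^2\le4K,\qquad \|\xi_i\|^2\le K-2\langle\mathbf EX_i,\xi_i\rangle.\tag{2}$$

**Definition 4.** For $m\in\mathbb C^K$, let $P_m(x)=2^{-K}\prod_k(1+m_kx_k)$ on $\{\pm1\}^K$.

The moment of $P_m$ on a set $S$ of coordinates is $\prod_{k\in S}m_k$. For $m\in[-1,1]^K$, it is the product distribution with mean $m$. A distribution is $t$-wise independent with mean $m$ exactly when it has these moments for $|S|\le t$.

**Definition 5.** The *semidefinite relaxation* maximizes $\sum_{i,j}Z_{ij}\langle X_i,X_j\rangle$ subject to $Z\succeq0$, $Z_{ii}=1$ and $Z\mathbf 1=0$.

The Hamming distance is $(K-\langle X_i,X_j\rangle)/2$, so max-cut is the same program restricted to rank one.

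**Definition 6.** Let $u_i=z_i\langle\xi_i,\theta\rangle$, with average $\bar u$. Let $W_{ij}=z_iz_j\langle\xi_i,\xi_j\rangle$ for $i\ne j$, let $W_{ii}=0$, and let $d_i=\sum_jW_{ij}$.

If $X$ has independent bits, $\|a\|=1$ and $S=\langle a,X-\mathbf EX\rangle$, then Hoeffding's lemma gives $\mathbf Ee^{\lambda S}\le e^{\lambda^2/2}$. Averaging over a Gaussian $\lambda$ gives

$$\mathbf Ee^{cS^2/2}\le(1-c)^{-1/2}\qquad(0\le c<1).\tag{3}$$

Under $t$-wise independence the first $t$ moments of $S$ are unchanged. In particular, $\mathbf ES^4=O(1)$ when $t\ge4$.

Let $h_j$ be the monic Hermite polynomials, so that $h_{j+1}(x)=xh_j(x)-jh_{j-1}(x)$. They are orthogonal for $G\sim N(0,1)$, with $\mathbf Eh_j(G)^2=j!$, and the zeros of $h_j$ lie in $(-2\sqrt j,2\sqrt j)$. We use the inequality of Indritz (1961) and Mehler's formula: for real $x,c$ and $y>1$,

$$\frac{h_j(x)^2}{j!}\le e^{x^2/2},\qquad \sum_{j\ge0}\frac{|h_j(\mathrm ic)|^2}{j!\,y^j}=\frac{e^{c^2/(y-1)}}{\sqrt{1-y^{-2}}}.\tag{4}$$

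Below, $\eta\in(0,1/5]$ is a constant, and "with high probability" means with probability $1-o(1)$.

## 3 The Approach

Both directions are governed by the increasing function

$$\Phi(\Gamma)=\min_{y\ge1}\{\Gamma/A(y)+r\ln y\}.$$

Informally, $e^{-\Phi(K\gamma)}$ is the worst-case chance that a given individual appears to belong to the other population.

**Theorem 7.** *If $t\ge2$ and $\Phi((1+\varepsilon)K\gamma)-\ln n\to-\infty$, the success probability of every algorithm tends to 0.*

**Theorem 8.** *If $t\ge4$ and $\Phi((1-\varepsilon)K\gamma)-\ln n\to+\infty$, then with high probability $zz^T$ is the unique optimum of the relaxation, and hence of max-cut.*

### 3.1 Key Idea in the Construction

We hide in each population a few *diluted* individuals, whose mean is $\pm b\theta$ in place of $\pm\theta$. They create correlations between features. We cancel these correlations with product measures of complex mean, and the cancellation costs only a small perturbation of the remaining population.

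**Lemma 9.** *Let $0\le b\le1$, $y\ge1+\eta$ and $H>0$. Put*

$$L=\eta^{-1/2}\,y^r\exp\Big(\frac{(1-b)^2H}{(1-\eta)^3(y-1)}\Big),$$

*and let $\alpha>0$ satisfy $\omega:=2\alpha L\le1$. Whenever $\|\theta\|^2\le H$ and $\|\theta\|_\infty\le\eta$, there is a distribution $R_\theta\le4P_\theta$ such that*

$$D_\theta=(1-\omega)P_\theta+\alpha P_{b\theta}+\alpha P_{(2-b)\theta}+(\omega-2\alpha)R_\theta\tag{5}$$

*is a $(2r+1)$-wise independent distribution with mean $\theta$.*

*Proof.* Let $\sigma^2=(1-\eta)^3/(2H)$ and $c=(1-b)/\sigma$. Define

$$\kappa(x)=\sum_{j=0}^r\frac{h_{2j}(\mathrm ic)\,h_{2j}(x)}{(2j)!},\qquad \Psi=\mathbf E\big[\kappa(G)\,P_{(1+\mathrm i\sigma G)\theta}\big].$$

The polynomial $\kappa$ is real and even, so $\Psi$ is a real signed measure. By orthogonality, every polynomial $f$ of degree at most $2r+1$ satisfies

$$\mathbf E\,\kappa(G)f(G)=\tfrac12\big(f(\mathrm ic)+f(-\mathrm ic)\big).$$

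Taking $f(x)=(1+\mathrm i\sigma x)^j$ shows that $2\Psi$ and $P_{b\theta}+P_{(2-b)\theta}$ have the same moments of orders $0,\dots,2r+1$. Hence

$$D_\theta:=P_\theta+\alpha(P_{b\theta}+P_{(2-b)\theta}-2\Psi)$$

has the required moments.

It remains to check positivity. Pointwise,

$$\frac{|P_{(1+\mathrm i\sigma G)\theta}(x)|}{P_\theta(x)}=\prod_k\Big(1+\frac{\sigma^2G^2\theta_k^2}{(1+\theta_kx_k)^2}\Big)^{1/2}\le e^{(1-\eta)G^2/4}.$$

The right side has second moment $\eta^{-1/2}$. By (4) and $1-y^{-2}\ge\eta$,

$$\mathbf E\kappa(G)^2\le\eta^{-1/2}y^{2r}e^{c^2/(y-1)}.$$

Cauchy–Schwarz now gives $|\Psi|\le LP_\theta$. Thus $\omega P_\theta-2\alpha\Psi$ lies between $0$ and $2\omega P_\theta$. Its mass is $\omega-2\alpha\ge\omega/2$, because $L\ge2$. Normalizing it gives $R_\theta$. ∎

### 3.2 The Difference Between Two Cuts

For the upper bounds we use a Laplacian certificate, as in Bandeira (2018).

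**Lemma 10.** *If $\min_i\{n(s+u_i+\bar u)+d_i\}>\|W\|$, then $zz^T$ is the unique optimum of the relaxation.*

*Proof.* Let $Z$ be feasible, and write $z_iz_jZ_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i$. Subtracting $\mu$ from every point does not change the objective. So its value at $zz^T$ minus its value at $Z$ is

$$\sum_{i<j}(s+u_i+u_j+W_{ij})\|v_i-v_j\|^2.$$

Translate the $v_i$ to have sum zero. The difference becomes

$$\sum_i\{n(s+u_i+\bar u)+d_i\}\|v_i\|^2-\sum_{i,j}W_{ij}\langle v_i,v_j\rangle.$$

This is positive unless all the $v_i$ coincide. ∎

In our applications the margin in Lemma 10 tends to infinity. It therefore suffices to solve the relaxation to additive error 1 and take signs.

## 4 Proof Techniques for the Lower Bound

Shuffling the input does not lower the success probability. We may thus assume that algorithms are *symmetric*: permuting the input permutes the output, in distribution. We use one observation twice.

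(∗) *If $k$ input points are i.i.d. given the others, then any specified partition that separates one of them from the other $k-1$ is returned with probability at most $1/k$.*

Indeed, permuting these points produces $k$ distinct, equally likely partitions.

**Lemma 11.** *Suppose $D_+\ge\alpha Q$ and $D_-\ge\alpha Q$ for some distribution $Q$. The success probability tends to 0 if $\alpha n\to\infty$, and is bounded away from 1 if $\alpha n=\Omega(1)$.*

*Proof.* Generate each point from $Q$ with probability $\alpha$, and from the remainder of its distribution otherwise. If at least one positive point and exactly $k$ negative points come from $Q$, then (∗) bounds the conditional success probability by $1/(k+1)$. The two counts are independent $\mathrm{Bin}(N,\alpha)$ variables. ∎

The next lemma turns a clustering algorithm into a very accurate test for one new individual.

**Lemma 12.** *Fix a list $\mathcal B$ of $N-a$ labelled points of each sign, and distributions $Q_\pm$. Suppose a symmetric algorithm returns the labelled partition with probability $\phi>0$ when $\mathcal B$ is completed by $a$ draws from each of $Q_\pm$. Then from $\mathcal B$, random coins and at most $2Ma$ labelled draws, one can build a set $T$ with*

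$$\mathbf E[Q_+(T^c)+Q_-(T)]\le\frac Ma+\frac4{a\phi}+e^{-M\phi/2}.$$

*The rule for building $T$ does not depend on $Q_\pm$.*

*Proof.* Take $M$ independent batches, each consisting of $a-1$ draws from $Q_+$, $a$ draws from $Q_-$, and coins for the algorithm. Put $x\in T$ if, for some batch, the algorithm returns the labelled partition on $\mathcal B$, that batch, and $x$ labelled positive.

If $x\sim Q_-$, the input contains $a+1$ i.i.d. draws from $Q_-$. By (∗), $\mathbf EQ_-(T)\le M/(a+1)$.

Let $\phi(x)$ be the probability that one batch accepts $x$. If $Y_1,\dots,Y_a$ are the draws from $Q_+$ in a completed sample, then the variables $\phi(Y_j)-\phi$ are mutually orthogonal projections of the success indicator. Hence $\operatorname{Var}\phi(Y_1)\le\phi/a$, and

$$\Pr[\phi(Y_1)<\phi/2]\le4/(a\phi).$$

Any $x$ with $\phi(x)\ge\phi/2$ is left out of $T$ with probability at most $e^{-M\phi/2}$. ∎

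A fixed test can be accurate for only a small set of $\theta$. We show this by reverse hypercontractivity, following Borell (1982) and Mossel et al. (2006). Its use for strong converses is due to Liu et al. (2020).

**Lemma 13.** *Let $\nu$ be $N(0,v)$ restricted to $[-\eta,\eta]$, without renormalization. Let $0<b\le1$ and $q=(1-2\eta)/(b^2v)$. For every set $T$ and every $\Lambda$,*

$$\nu^K\{\theta:\ P_{b\theta}(T^c)+P_{-b\theta}(T)\le e^{-\Lambda}\}\le e^{-q(\Lambda-1/\eta)}.$$

*Proof.* Write $P_mf$ for the mean of $f$ under $P_m$. We claim that every $f>0$ on the cube satisfies

$$\int(P_{b\theta}f)^{-q}\,d\nu^K(\theta)\le(P_0f^\eta)^{-q/\eta}.\tag{6}$$

For $K=1$, scale so that $f(x)=1+ux$ with $|u|<1$, and put $w=b\theta u$. The even part of $(1+w)^{-q}$ is

$$(1-w^2)^{-q/2}\cosh(q\operatorname{artanh}w)\le e^{q\eta^2u^2}\cosh\big(q(1+\eta^2)w\big).$$

So the left side of (6) is at most

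$$\exp\Big(\frac{qu^2}2\big[2\eta^2+(1+\eta^2)^2(1-2\eta)\big]\Big)\le e^{q(1-\eta)u^2/2}.$$

The binomial series gives $P_0f^\eta\le1-\eta(1-\eta)u^2/2$, which proves the case $K=1$.

For larger $K$, apply this case to the first coordinate. Then use the reverse Minkowski inequality $\|g_1+g_2\|_{-q/\eta}\ge\|g_1\|_{-q/\eta}+\|g_2\|_{-q/\eta}$ for positive functions, and apply the induction hypothesis to the two restrictions of $f$.

By a limit, (6) holds for indicators. One of $T,T^c$ has uniform measure at least $1/2$. Apply (6) to that set, and use Markov's inequality and the symmetry of $\nu$. ∎

## 5 Proof of Theorem 7

We may pass to subsequences. If $K\gamma\le1$, take $\theta=\sqrt\gamma\,\mathbf 1$. The distributions $P_{\pm\theta}$ have Hellinger affinity $(1-\gamma)^{K/2}$, so they share mass at least $\frac12(1-\gamma)^K\ge1/8$. Lemma 11 then applies. From now on $K\gamma\ge1$, and hence $K\to\infty$.

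**Parameters.** After decreasing $\varepsilon$, the hypothesis provides $y\ge1$ with

$$\ell:=\ln n-r\ln y\to\infty,\qquad K\gamma\le(1-2\varepsilon)A(y)\ell.$$

Fix $\eta$ sufficiently small in terms of $\varepsilon$. If $y<1+\eta$, replace $y$ by 1 and update $\ell$. In either case $K\gamma\le(1-\varepsilon)A(y)\ell$.

Let $b=A(1)/A(y)$, so that $1-b=(y-1)/A(y)$. Then

$$\frac{(1-b)^2K\gamma}{y-1}\le(1-b)(1-\varepsilon)\ell\quad(\text{if }y>1),\qquad \frac{b^2K\gamma}{A(1)}\le b(1-\varepsilon)\ell.\tag{7}$$

Set

$$H=(1+2\eta)K\gamma,\qquad \alpha=y^{-r}e^{-(1-b)(1-\varepsilon)\ell-\varepsilon\ell/4},\qquad \Lambda=b(1-\varepsilon)\ell+\varepsilon\ell/2.$$

Thus $\alpha n=e^{\Lambda+\varepsilon\ell/4}$. For $y>1$, (7) shows that Lemma 9 applies with $\omega\to0$. For $y=1$ we have $b=1$, and (5) holds with $D_\theta=R_\theta=P_\theta$ and $\omega=4\alpha\to0$.

**A random mixture.** Let $\gamma'=(1+\eta)\gamma$. Draw the $\theta_k$ independently from $N(0,\gamma')$ conditioned on $[-\eta,\eta]$. Then condition on $K\gamma\le\|\theta\|^2\le H$, an event of probability $1-o(1)$. Together the two conditionings multiply the Gaussian density by $e^{o(K\gamma)}$. Take $D_\pm=D_{\pm\theta}$, which is an admissible mixture.

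**Success gives an accurate test.** Suppose a symmetric algorithm has success probability at least a constant $\beta>0$. Give each individual a type, according to the term of (5) that generates it. Call the first type *ordinary* and the second *diluted*. Types are independent of $\theta$.

With high probability, each population has at least $a=\lfloor\alpha n/4\rfloor$ diluted members, and at most $\sqrt\omega\,n$ individuals are not ordinary. Fix such an assignment of types with conditional success probability at least $\beta/2$. Let $\mathcal B$ consist of everyone except $a$ diluted members of each population. With probability at least $\beta/4$, the success probability $\phi$ given $(\theta,\mathcal B)$ is at least $\beta/4$.

Apply Lemma 12 with $Q_\pm=P_{\pm b\theta}$ and $M=\lceil\ell^2\rceil$. When $\phi\ge\beta/4$, its bound is $o(e^{-\Lambda})$. Hence the event

$$\mathcal E=\{P_{b\theta}(T^c)+P_{-b\theta}(T)\le e^{-\Lambda}\}$$

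has probability at least $\beta/4-o(1)$.

**The data cannot supply such a test.** The set $T$ depends on coins, on at most $n$ ordinary points, and on $n'\le\sqrt\omega\,n+2Ma=o(n)$ other points. Multiply the ordinary points by their labels, and add unused ones to obtain exactly $n$ draws from $P_\theta$. Let $S_k$ be their sum in coordinate $k$. Let $\mathbb P$ be the joint law of $\theta$ and all these data.

Put $v=\gamma'/(1+n\gamma')$. Define a product measure $\mathbb Q$ as follows.

- The vector $\theta$ has measure $\nu^K$, with $\nu$ as in Lemma 13.
- Column $k$ of the ordinary points has density $\sqrt{v/\gamma'}\,e^{vS_k^2/2}$ relative to the uniform distribution.
- The other points are uniform, and the coins keep their law.

Since $v/\gamma'=1-nv$, (3) shows that each factor has mass at most 1. By Lemma 13,

$$\mathbb Q(\mathcal E)\le e^{-q(\Lambda-1/\eta)}.$$

We now bound $d\mathbb P/d\mathbb Q$. Given $\theta$, each of the $n'$ other points has law at most $4P_m$, for some $m$ with $\|m\|^2\le4H$. Its density relative to the uniform distribution therefore has $\mathbb P$-mean at most $16e^{4H}$. By conditional independence and Markov's inequality, these points contribute at most $e^{o(nK\gamma)}$ with high probability.

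For the rest, use $1/v-1/\gamma'=n$ and $\ln(1+w)\le w-w^2/2+|w|^3/3$. With high probability,

$$\ln\frac{d\mathbb P}{d\mathbb Q}\le\sum_k\Big(\theta_kS_k-\frac{vS_k^2}2\Big)+\frac{\eta nH}3+o(nK\gamma).$$

Before the conditioning on $\|\theta\|$, the summands are i.i.d. We have $\mathbf E\theta_kS_k\sim n\gamma'$ and $v\,\mathbf ES_k^2\sim n\gamma'$. Also $\mathbf ES_k^4=O(n^2+n^4\gamma^2)$, so each summand has variance $O(n\gamma+n^2\gamma^2)$. By Chebyshev's inequality, with high probability

$$\ln\frac{d\mathbb P}{d\mathbb Q}\le\mathcal I:=(1+O(\eta))\frac{nK\gamma}2.$$

Since $nv/2\le(1+\eta)/A(1)$, (7) gives

$$\mathcal I/q\le(1+O(\eta))\,b(1-\varepsilon)\ell\le\Lambda-\varepsilon\ell/4.$$

As $q\ge1$, we conclude that $\mathbb P(\mathcal E)\le o(1)+e^{\mathcal I}\mathbb Q(\mathcal E)\to0$. This contradicts the previous step. ∎

## 6 Concentration under Limited Independence

Three bounds control the terms in Lemma 10. The first and third are proved in the appendix. Let

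$$I_r(x)=\min_{y\ge1}\Big\{\frac{x^2}{1+y}+r\ln y\Big\}.$$

**Lemma 14.** *If $X$ is $2r$-wise independent and $\|a\|=1$, then for all $x\ge0$,*

$$\Pr[|\langle a,X-\mathbf EX\rangle|\ge x]\le32e\,\eta^{-3/2}\,e^{-I_r((1-\eta)x)}.$$

**Lemma 15.** *Let $V_1,\dots,V_n$ be independent and centered, with $\mathbf EV_j^2\le1+\eta$ and $\mathbf EV_j^4=O(1)$. Uniformly in $x\ge0$,*

$$\Pr\Big[\sum_jV_j\ge x+\eta\sqrt{n\ln n}\Big]\le e^{-(1-\eta)^2x^2/(2n)}+o(1/n).$$

*Proof.* We may assume $x\le3\sqrt{n\ln n}$, since at that value the bound is already $o(1/n)$. Let $\tau=\sqrt n/\ln n$. By the fourth moment bound, except with probability $o(1/n)$, at most one $|V_j|$ exceeds $\tau$ and none exceeds $\sqrt n(\ln n)^{1/4}$.

The means of the variables $V_j\mathbf 1\{|V_j|\le\tau\}$ sum to $O(n/\tau^3)=o(1)$. Bernstein's inequality for these variables gives the claim, because $\tau x=o(n)$. ∎

**Lemma 16.** *(a) If $t\ge4$, then*

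$$\mathbf E\|W\|=O\big(n\sqrt{\ln n}+\sqrt{nK\ln n/\ln\ln n}\big).$$

*(b) If $t\ge2$ and $W'$ is the restriction of $W$ to $m$ given individuals, then*

$$\mathbf E\|W'\|_{\infty\to1}=O(m^{3/2}\sqrt K+m^2).$$

*Proof of Theorem 8.* Let $x=\sqrt{K\gamma}$ and $\eta=\varepsilon/8$. Taking $y=1$ in $\Phi$ shows that, for large $n$,

$$K\gamma\ge2\ln n,\qquad Kn\gamma^2\ge2\ln n.\tag{8}$$

By Lemma 16(a), $\|W\|=o(ns)$ with high probability. Also $\bar u=o(s)$ with high probability, since its variance is at most $s/n$.

Put $U_i=|u_i|/\sqrt s$ and $\Delta_i=\max(-d_i,0)/(nx)$. As $s\ge x^2$,

$$n(s+u_i)+d_i\ge ns\big(1-(U_i+\Delta_i)/x\big).$$

By Lemma 10 and a union bound, it suffices to prove

$$\Pr[U_i+\Delta_i>(1-\eta)x]=o(1/n).\tag{9}$$

Note that $I_r(w)\ge\Phi(w^2)$. So Lemma 14 and (2) give $\|\xi_i\|^2\le K+2\sqrt Kx\le(1+\eta)K$, except with probability $o(1/n)$. Given such a $\xi_i$, apply Lemma 15 to the independent variables $-W_{ij}/\sqrt K$. Using (8), for $w\ge0$,

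$$\Pr[\Delta_i\ge w+\eta x\mid\xi_i]\le e^{-(1-\eta)^2w^2n\gamma/2}+o(1/n).$$

Round $U_i$ down to a multiple of $\eta x$. The event in (9) implies either $U_i\ge(1-3\eta)x$, or one of at most $1/\eta$ events

$$\{U_i\ge a,\ \Delta_i\ge w+\eta x\},\qquad a,w\ge0,\quad a+w=(1-3\eta)x.$$

For every $y$, Cauchy–Schwarz gives

$$\frac{a^2}{1+y}+\frac{w^2n\gamma}2\ge\frac{(a+w)^2}{A(y)}.$$

Combining this with Lemma 14, each of these events has probability at most

$$O(1)\,e^{-\Phi((1-\eta)^2(1-3\eta)^2K\gamma)}+o(1/n).$$

This is $o(1/n)$, since $(1-\eta)^2(1-3\eta)^2\ge1-\varepsilon$. ∎

## 7 Pairwise and Three-wise Independence

Without fourth moments, a single edge can outweigh the signal in all other edges at a node. We first use this to defeat max-cut, and then show how to avoid it.

### 7.1 A Mixture on Which Max-Cut Fails

**Proposition 17.** *Suppose $K\gamma/n\to\infty$, $Kn\gamma^2\to\infty$ and $K\gamma^2=O(1)$. There is a 3-wise independent mixture on which max-cut fails with probability bounded away from 0. If $K\gamma^2\to0$, the failure probability tends to 1.*

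*Proof.* The hypotheses give $n\gamma\to0$. Let $B$ be a power of two with $4nK\gamma\le B<8nK\gamma$, and reserve $M=\lfloor K/(2B)\rfloor$ segments of $B$ features each.

In both populations, each segment is independently the table of $x\mapsto(-1)^{a_0+a\cdot x}$ on $\mathbb F_2^{\log_2B}$, with $(a_0,a)$ uniform. This standard construction is 3-wise independent, since any three distinct points are affinely independent over $\mathbb F_2$. The remaining $K'\ge K/2$ features are independent, with mean $z_i\sqrt{K\gamma/K'}$.

Two individuals *collide* on a segment if they have the same $a$ there. Their inner product on that segment is then $\pm B$, and otherwise it is 0. Call a collision of $i$ and $l$ *bad* if the inner product is $-z_iz_lB$.

Collision events for distinct triples $(i,l,\text{segment})$, $i<l$, are pairwise independent, also when signs are specified. So the number $Y$ of bad collisions satisfies

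$$\lambda:=\mathbf EY=\binom n2\frac M{2B}\asymp\frac1{K\gamma^2}=o(n),\qquad \mathbf EY^2\le\lambda+\lambda^2.$$

Let $Y'\le Y$ count the bad collisions whose endpoints are in no other collision. Then $\mathbf EY'\ge\lambda(1-2nM/B)=(1-o(1))\lambda$. The second moment inequality gives

$$\Pr[Y'>0]\ge(1-o(1))\frac{\lambda}{1+\lambda}.$$

Since $\lambda=o(n)$, with high probability each population also has a member with no collision.

Using only the segments, choose an endpoint $i$ of a collision counted by $Y'$, and a collision-free $j$ in the other population. Swapping $i$ and $j$ strictly improves the cut if

$$\Big\langle z_iX_i+z_jX_j,\ \sum_{l\ne i,j}z_lX_l\Big\rangle<0.$$

The segments contribute $-B$ to this inner product. The remaining features contribute mean $2(n-2)K\gamma\le B/2$ and variance $O(nK+n^2K\gamma)=o(B^2)$. Chebyshev's inequality finishes the proof. ∎

### 7.2 An Algorithm for Pairwise Independence

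We combine a rough solution on a small subsample with the influence function of Catoni (2012). Let $\psi$ be the odd function equal to $-\ln(1-x+x^2/2)$ on $[0,1]$ and to $\ln2$ on $[1,\infty)$. It is nondecreasing and satisfies

$$e^{-\psi(x)}\le1-x+x^2/2\qquad(x\in\mathbb R).\tag{10}$$

For negative $x$ this follows from $(1-x+x^2/2)(1+x+x^2/2)\ge1$. Set

$$m=2\lceil n/\sqrt{\ln n}\rceil,\qquad g=\lceil\ln\ln n\rceil,\qquad \lambda=\sqrt{2\ln n/(nK)}.$$

Shuffle the sample, and set aside disjoint sets $C_1,C_2$ of size $m$.

1. Solve the relaxation on $C_1$ to additive error 1, and let $v$ be a uniformly random row of the solution. Put $\hat\theta=\frac1m\sum_{j\in C_1}v_jX_j$, and let $\hat\mu$ be the mean of the points in $C_2$.
2. Give every other individual the *guess* $\operatorname{sign}\langle X_j-\hat\mu,\hat\theta\rangle$. Split these individuals into consecutive groups $J$ of size $g$, leaving out fewer than $g$. In each group let $w_j$ be the guess, and then set the first few weights of the majority sign to 0 so that $\sum_{j\in J}w_j=0$. Put $V_J=\sum_{j\in J}w_jX_j$.
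3. Label each $i\notin C_1\cup C_2$ by the sign of $\sum_{J\not\ni i}\psi(\lambda\langle X_i-\hat\mu,V_J\rangle)$.

Run these steps twice, setting aside disjoint sets of individuals. Align the two outputs on an individual labelled in both runs.

**Proposition 18.** *If $t\ge2$, $K\gamma/n\to\infty$ and $Kn\gamma^2\ge(2+\varepsilon)\ln n$, this algorithm returns the true partition with high probability.*

The following lemma on Step 1 is proved in the appendix. Write $\delta=\hat\mu-\mu$.

**Lemma 19.** *Under these hypotheses the following hold with high probability, after possibly exchanging the names of the populations. First, $\|\delta\|=o(\min(s,\sqrt K))$ and $\langle\delta,\theta\rangle=o(s)$. Second, given the labels and Step 1, each guess is wrong with probability at most $\rho=(\ln n)^{-1/4}$.*

*Proof of Proposition 18.* Let $w^0$ be the weights produced by correct guesses, and put

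$$g_J=\sum_{j\in J}w_j^0z_j=g-\Big|\sum_{j\in J}z_j\Big|.$$

After shuffling, $\mathbf E|\sum_{j\in J}z_j|\le\sqrt g$. So $\sum_Jg_J=(1-o(1))n$ with high probability. Condition on labels with this property and on an outcome of Step 1 as in Lemma 19. The groups are now independent.

Fix $i$. All sums below omit its group. Put $x=z_i(X_i-\hat\mu)$ and $F=\sum_j\mathbf E[w_j\xi_j]$. The vector $F$ is deterministic, and $\operatorname{Cov}(\xi_j)\preceq I$ gives $\|F\|\le n$.

For any fixed vector $a$, Chebyshev's inequality gives

$$\Pr\big[|\langle\xi_i,a\rangle|>(n/s)^{1/4}\sqrt s\,\|a\|\big]\le(ns)^{-1/2}=o(1/n).$$

Apply this to $\theta$, $\mathbf EX_i$ and $F$, and use (2). Except with probability $o(1/n)$,

$$\sigma:=\langle x,\theta\rangle=(1+o(1))s,\qquad \|x\|^2\le(1+o(1))(K+s),\qquad \langle x,F\rangle=o(ns).$$

Condition on such an $x$. With $\zeta_j=\langle x,\xi_j\rangle$, the variables

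$$Y_J=\langle x,V_J\rangle=\sigma\sum_{j\in J}w_jz_j+\sum_{j\in J}w_j\zeta_j$$

are independent. We must show that $\Pr[\sum_J\psi(\lambda Y_J)\le0]=o(1/n)$.

**Case 1: $\lambda s\le g^{-3}$.** A group has $w\ne w^0$ with probability at most $g\rho$. Hence $\sum_J\mathbf EY_J\ge(1-o(1))ns$. For distinct $j,l$ in a group, the variables $\zeta_j,\zeta_l$ are independent and centered, so

$$|\mathbf Ew_jw_l\zeta_j\zeta_l|=|\mathbf E(w_jw_l-w_j^0w_l^0)\zeta_j\zeta_l|\le2\sqrt{g\rho}\,\|x\|^2.$$

Thus $\mathbf E(\sum_{j\in J}w_j\zeta_j)^2\le(1+o(1))g\|x\|^2$. Using $(a+b)^2\le(1+g)a^2+(1+1/g)b^2$, we obtain

$$\sum_J\mathbf EY_J^2\le(1+o(1))nK+O(ng^2s^2).$$

In this case $\lambda^2ng^2s^2\le\lambda ns/g$. By (10) and Markov's inequality, the error probability is at most

$$\exp\big(-(1-o(1))\lambda ns+(1+o(1))\ln n\big).$$

This is $o(1/n)$, since $\lambda ns\ge\sqrt{4+2\varepsilon}\,\ln n$.

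**Case 2: $\lambda s>g^{-3}$.** Now $K/s^2=O(g^6\ln n/n)$. So with probability $1-o(g^{-3})$, a given group has $w=w^0$ and $|\sum_{j\in J}w_j^0\zeta_j|\le s/2$. On that event, $Y_J=0$ if $g_J=0$, and $Y_J\ge s$ otherwise.

All but an $o(1)$ fraction of groups have $g_J>0$, and $\psi(\lambda s)\ge g^{-3}/2$. Hence $\sum_J\mathbf E\psi(\lambda Y_J)\ge n/(4g^4)$. Since $\psi$ is bounded, Hoeffding's inequality bounds the error probability by $e^{-\Omega(n/g^7)}$.

A union bound over $i$ and the two runs completes the proof. ∎

## 8 Putting Things Together

*Proof of Theorem 1.* By definition, $\Phi(\gamma K^*)=\ln n$. Let $\Gamma\ge\gamma K^*$, and let $y$ attain $\Phi(\Gamma)$. If $y=1$, then $\Gamma/A(y)\ge\ln n$. Otherwise stationarity gives $\Gamma/A(y)=rA(y)/y\ge r$. Using the same $y$, for every $c\in(0,1)$,

$$\Phi((1-c)\Gamma)\le\Phi(\Gamma)-c\min(r,\ln n).$$

Since $r\to\infty$, multiplying $\gamma K^*$ by a constant below 1 sends $\Phi-\ln n$ to $-\infty$. Multiplying it by a constant above 1 sends $\Phi-\ln n$ to $+\infty$. Apply Theorems 7 and 8 with a smaller $\varepsilon$. ∎

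*Proof of Theorem 2.* For the first claim in (a), apply Theorem 7. Bound $\Phi$ using $y=1+K\gamma$ if $K\gamma=o(n^{1/r})$, and using $y=1$ if $Kn\gamma^2\le(2-\varepsilon)\ln n$.

If $K\gamma=O(n^{1/r})$, apply Lemma 9 with $\theta=\sqrt\gamma\,\mathbf 1$, $b=0$, $H=K\gamma$ and $y=2+K\gamma$. Then $L=O(n)$, and both $D_{\pm\theta}$ can be made to dominate $P_0/(2L)$. Lemma 11 gives the second claim.

For (b) with $t\ge4$, note that $1/A(y)\ge\min\{(1-\eta)n\gamma/2,\ \eta/(2y)\}$. Therefore

$$\Phi(\Gamma)\ge\min\Big\{\frac{(1-\eta)\Gamma n\gamma}2,\ r\ln\frac{e\eta\Gamma}{2r}\Big\}.$$

Take $\Gamma=(1-\eta)K\gamma$ with $\eta$ small, and apply Theorem 8. For $t\in\{2,3\}$, use Proposition 18. ∎

*Proof of Theorem 3.* Pairwise independence gives

$$\mathbf E\sum_iu_i^2\le ns,\qquad \mathbf E\sum_id_i^2=\mathbf E\|W\|_F^2\le n^2K.$$

Suppose $K\gamma/n\to\infty$ and $K\gamma^2\to\infty$. Then with high probability $\max_i|u_i|=o(s)$ and $\max_i|d_i|+\|W\|=o(ns)$, so Lemma 10 applies.

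Conversely, suppose the success probability of max-cut tends to 1. Theorem 2(a) forces $K\gamma/n\to\infty$ and $Kn\gamma^2\to\infty$. Proposition 17 then rules out any subsequence on which $K\gamma^2$ is bounded. ∎

## References

- D. Achlioptas and F. McSherry. On spectral learning of mixtures of distributions. *COLT*, 2005.
- A. S. Bandeira. Random Laplacian matrices and convex relaxations. *Found. Comput. Math.*, 2018.
- I. Benjamini, O. Gurel-Gurevich and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.
- A. Blum, A. Coja-Oghlan, A. Frieze and S. Zhou. Separating populations with wide data: a spectral analysis. *Electron. J. Stat.*, 2009.
- C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- M. Bun and T. Steinke. Weighted polynomial approximations: limits for learning and pseudorandomness. *RANDOM*, 2015.
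- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- K. Chaudhuri, E. Halperin, S. Rao and S. Zhou. A rigorous analysis of population stratification with limited data. *SODA*, 2007.
- X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory*, 2021.
- A. Dasgupta, J. Hopcroft, R. Kannan and P. Mitra. Spectral clustering with limited independence. *SODA*, 2007.
- H. Derksen, P. Ivanov, C. H. Lee and E. Viola. Pseudorandomness, symmetry, smoothing: II. arXiv:2407.12110, 2024.
- I. Diakonikolas, D. M. Kane, J. C. H. Lee and T. Pittas. Clustering mixtures of bounded covariance distributions under optimal separation. arXiv:2312.11769, 2023.
- C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. *Math. Stat. Learn.*, 2019.
- O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.
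- J. Indritz. An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.*, 1961.
- S. Jana, J. Fan and S. Kulkarni. A provable initialization and robust clustering method for general mixture models. arXiv:2401.05574, 2024.
- J. Liu, R. van Handel and S. Verdú. Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.*, 2020.
- E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 2006.
- M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- Y. Xie and X. Huo. The price of learning a high-dimensional template for exact group-label recovery in the critical window. arXiv:2612.42832, 2026.
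- S. Zhou. *Routing, Disjoint Paths, and Classification*. PhD thesis, Carnegie Mellon University, 2006.
- S. Zhou. Learning balanced mixtures of discrete distributions with small sample. arXiv:0802.1244, 2008.
- S. Zhou. Semidefinite programming relaxations and debiasing for MAXCUT-based clustering. arXiv:2401.10927, 2024.

## Appendix A. Proof of Lemma 14

Let $S=\langle a,X-\mathbf EX\rangle$ and $w=\sqrt{1-\eta}\,x$. The bound is trivial if $w<2$. Otherwise put $j=\min(r,\lfloor w^2/4\rfloor)\ge1$.

The mean of $h_j(\sqrt{1-\eta}\,S)^2$ is the same as under full independence. By (3) and (4), it is at most $j!\,\eta^{-1/2}$. Since $w$ exceeds every zero of $h_j$,

$$\Pr[|S|\ge x]\le\eta^{-1/2}\,j!/h_j(w)^2.\tag{11}$$

For $1\le l\le j$, let $y_l\ge1$ solve $(1+y)^2/y=w^2/l$. This value attains $I_l(w)$ and lies in $[w^2/(4l),\,w^2/l]$. In particular,

$$I_{l+1}(w)\le I_l(w)+\ln y_l.$$

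The number $\lambda_l=\sqrt{ly_l}$ is the larger root of $\lambda+l/\lambda=w$, and it decreases in $l$. The Hermite recurrence gives $h_l(w)/h_{l-1}(w)\ge\lambda_l$ by induction, because $w-l/\lambda_l=\lambda_l\ge\lambda_{l+1}$. Using $e^{I_1(w)}\le ew^2$, we get

$$\frac{h_j(w)^2}{j!}\ge\prod_{l\le j}y_l\ge y_j\,e^{I_j(w)-I_1(w)}\ge\frac{e^{I_j(w)}}{4ej}.$$

If $j<r$, then $I_r(w)=I_{j+1}(w)=w^2/2$ and $y_j\le8$. So in all cases $I_j(w)\ge I_r(w)-\ln8$, and (11) is at most $32e\,\eta^{-1/2}j\,e^{-I_r(w)}$.

Finally, the minimizer $y$ in $I_r(w)$ satisfies $w^2/(1+y)\ge j$. This is clear if $y=1$, and follows from stationarity otherwise. Hence $I_r((1-\eta)x)\le I_r(w)-\eta j$. The lemma follows from $je^{-\eta j}\le1/\eta$. ∎

## Appendix B. Proof of Lemma 16

The signs $z_i$ do not affect either norm, so we drop them. Averaging over a uniformly random split of the individuals into sets $I,J$ shows that the expected norm is at most 4 times the largest expected norm of a block $W_{I,J}$. Fix such a split.

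**(a)** Given $(\xi_j)_{j\in J}$, the rows $w_i$ of the block are independent. The matrix $\mathbf Ew_iw_i^T$ is dominated by the Gram matrix of $(\xi_j)_{j\in J}$, whose norm is at most $4K+\|W\|$.

Given $\xi_i$ instead, $\|w_i\|^2$ is a sum of independent terms, with mean at most $4nK$ and variance $O(nK^2)$. With $R=8nK$, it follows that

$$\mathbf E\big[\|w_i\|^2\mathbf 1\{\|w_i\|^2>R\}\big]\le O(nK^2)/R=O(K).$$

For the rows with $\|w_i\|^2\le R$ we use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). If the $T_i$ are independent positive semidefinite matrices of dimension at most $n$ and norm at most $R$, then for $\beta>0$,

$$\mathbf E\Big\|\sum_iT_i\Big\|\le\frac{e^\beta-1}\beta\Big\|\sum_i\mathbf ET_i\Big\|+\frac{R\ln n}\beta.$$

Take $e^\beta=\sqrt{\ln n}$. With $f=\mathbf E\|W\|$, we obtain

$$f^2/16\le n\sqrt{\ln n}\,(4K+f)+O(nK\ln n/\ln\ln n).$$

Solving for $f$ proves (a).

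**(b)** For $v\in\{\pm1\}^J$, let $a_v=\sum_{j\in J}v_j\xi_j$. The norm of the block is $\max_v\sum_{i\in I}|\langle\xi_i,a_v\rangle|$. Given $(\xi_j)_{j\in J}$, each summand has mean at most $\|a_v\|$, and

$$\|a_v\|^2\le4mK+\|W'\|_{\infty\to1}.$$

Let $\epsilon_i$ be independent random signs. By symmetrization and the contraction principle, the expected maximum of the centered sums is at most

$$2\,\mathbf E\max_v\sum_{i\in I}\epsilon_i\langle\xi_i,a_v\rangle=2\sum_{j\in J}\mathbf E\Big|\Big\langle\xi_j,\sum_{i\in I}\epsilon_i\xi_i\Big\rangle\Big|\le2m\sqrt{mK}.$$

So $f=\mathbf E\|W'\|_{\infty\to1}$ satisfies $f\le4m\sqrt{4mK+f}+8m\sqrt{mK}$. Solving for $f$ proves (b). ∎

## Appendix C. Proof of Lemma 19

We follow the method of Guédon and Vershynin (2016). The hypotheses give $s/n\to\infty$ and $K/m\le s^2/\sqrt{\ln n}$. Restrict $z$ to $C_1$, and let $W'$ be the restriction of $W$. Up to a constant independent of $Z$, the objective on $C_1$ is

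$$s\,z^TZz+\sum_{i\ne j}Z_{ij}z_iz_j(u_i+u_j+W_{ij}).$$

Grothendieck's inequality states that $|\sum M_{ij}Z_{ij}|\le2\|M\|_{\infty\to1}$ whenever $Z\succeq0$ has unit diagonal. So, uniformly in $Z$, the second term has absolute value at most

$$2m\sum_{i\in C_1}|u_i|+2\|W'\|_{\infty\to1}.$$

By Lemma 16(b), this has expectation $o(m^2s)$.

After shuffling, $z$ is with high probability within $o(m)$ entries of a balanced vector on $C_1$. Comparison with that vector shows that the solution $\hat Z$ satisfies $z^T\hat Zz\ge(1-o(1))m^2$. Its entries lie in $[-1,1]$, so a random row $v$ has $|\langle v,z\rangle|\ge m/2$ with high probability. Name the populations so that this inner product is positive.

Since $\sum_jv_j=0$, we have $\hat\theta=c\theta+\zeta$, where $c\in[1/2,1]$ and $\zeta=\frac1m\sum_jv_j\xi_j$. Writing $O_P$ and $o_P$ for bounds in probability,

$$|\langle\zeta,\theta\rangle|\le\frac1m\sum_{j\in C_1}|u_j|=O_P(\sqrt s),\qquad \|\zeta\|^2\le\frac{4mK+\|W'\|_{\infty\to1}}{m^2}=O_P\Big(\frac Km+1\Big).$$

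Hence $\langle\hat\theta,\theta\rangle\ge s/2-o_P(s)$ and $\|\hat\theta\|^2=O_P(s^2/\sqrt{\ln n})$.

Next, $\delta=\bar z\theta+\bar\xi$, with averages taken over $C_2$. Here $\bar z=O_P(m^{-1/2})$. Given the labels, $\bar\xi$ is independent of $\hat\theta$ and has covariance at most $I/m$. Therefore $\|\delta\|^2=O_P(K/m)$, and both $\langle\delta,\theta\rangle$ and $\langle\delta,\hat\theta\rangle$ are $o_P(s)$. This proves the first claim.

Consequently, with high probability over Step 1, a wrong guess for $j$ requires $|\langle\xi_j,\hat\theta\rangle|\ge s/4$. By Chebyshev's inequality, its conditional probability is at most $16\|\hat\theta\|^2/s^2$. This is at most $(\ln n)^{-1/4}$ with high probability. ∎
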